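# On the Optimal Local Rate of Iteratively Pre-conditioned Gradient-Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far step-sizes can accelerate the iteratively pre-conditioned gradient-descent (IPG) method of Chakrabarti, Gupta and Chopra. We consider its superlinear form (unit step for the estimate, no regularization), started from the zero pre-conditioner. The cost is strongly convex, with condition number $\kappa$ and Lipschitz Hessian, and the dimension is unrestricted. Let $\Lambda=\log(1/\epsilon)$, where $\epsilon$ is the relative accuracy. The step-sizes allowed by the existing analysis need $\Omega(\sqrt{\kappa\Lambda})$ iterations in the worst case. We give a fixed schedule that needs $O((\kappa\Lambda)^{1/3}+\kappa^{1/4}\Lambda^{1/2})$ iterations on a ball whose radius has the same order as for Newton's method. We prove a matching lower bound for every deterministic rule with non-negative step-sizes, including rules that adapt to all past gradients and Hessians. The cube root is caused by the non-linearity of the gradient. If the radius shrinks by a further factor $\kappa^{p-1}$, the optimal count becomes $\kappa^{1/4}\Lambda^{1/2}+(\kappa\Lambda^2/(\Lambda+p))^{1/3}$. This holds up to constants for $1\le p\le\kappa^{1/5}$, and up to a factor $O((\log\kappa)^{1/3})$ for every $p\ge1$.

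## 1 Introduction

We study a system of $m$ agents and one server. Agent $i$ holds a convex cost $f^i:\mathbb R^d\to\mathbb R$, and together they seek
$$x^*=\arg\min_{x\in\mathbb R^d} f(x),\qquad f=\sum_{i=1}^m f^i. \tag{1}$$

Chakrabarti, Gupta and Chopra [1] solve (1) by the IPG method. The server multiplies the gradient by a matrix $K(t)$, and moves $K(t)$ towards the inverse Hessian with a step-size $\alpha(t)$. The method was first analyzed for quadratic costs [2, 3]. The contribution of [1] is to handle non-linear gradients, with local superlinear convergence for strongly convex $f$. That result gives no superlinear rate, and it keeps $\alpha(t)$ below the reciprocal of the largest Hessian eigenvalue. It also requires $K(0)$ to be close to the inverse Hessian, whereas the experiments in [1] use $K(0)=0$. A later variant adds momentum [4]. We ask how fast the original recursion can be, and whether non-linearity really slows it down.

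For plain gradient-descent, the power of step-sizes is well studied. Chebyshev step-sizes give the order $\sqrt\kappa$ on quadratic costs [5]. They have a stable fractal ordering, due to Lebedev and Finogenov [6], whose response to perturbations was bounded by Agarwal, Goel and Zhang [7]. Liu, Zeng and Zhang [8] use the reversed ordering on costs with Lipschitz Hessian. On general smooth strongly convex costs, the silver schedule [9] attains the order $\kappa^{0.786\ldots}$, which is optimal among deterministic predetermined schedules [10].

Lower bounds for gradient-descent do not apply to IPG, which in $t$ iterations applies a polynomial of degree about $t^2/2$ to the Hessian. Counting degrees gives only $\Omega(\kappa^{1/4})$ iterations. We know of no earlier lower bound beyond this for general step-sizes, and of no earlier guarantee with an exponent below $1/2$ for the recursion started at $K(0)=0$. We show that the correct exponent is $1/3$.

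Several tools are borrowed. The blocks of our schedule are reversed fractal Chebyshev lists, and Lemma 1(i) is their known stability property [6, 7, 8]. The lower bound uses a resisting oracle in the sense of Nemirovsky and Yudin [11]; see [12] for second-order oracles. It also uses the arcsine distribution, whose role in step-size problems is explained in [13]. Extremal polynomials with prescribed multiplicities, the type of problem behind Theorem 3, go back to Bojanov [14].

### 1.1 Summary of our contributions

All results concern IPG with the parameters $\beta=0$ and $\delta=1$ of [1, Theorem 2], and with $K(0)=0$. The Hessian is $\gamma$-Lipschitz with eigenvalues in $[\mu,L]$, and $\kappa=L/\mu$.

- We give a periodic schedule that reduces the error by the factor $\exp(-c\min\{t^3/\kappa,\;t^2/\sqrt\kappa\})$ whenever $\|x(0)-x^*\|\le c_0\mu/\gamma$. Here $c$ and $c_0$ are absolute constants. See Theorem 1.
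- We show that, in unrestricted dimension, this exponent is optimal up to a constant factor among deterministic rules with non-negative step-sizes. The rule may be adaptive, its steps may be arbitrarily long, and its best iterate may be used. See Theorem 2.
- We determine how much a more accurate initial estimate helps, up to a factor $O((\log\kappa)^{1/3})$. See Theorems 2 and 3. For the same class of rules and a fixed relative accuracy:
  - the count remains $\Theta(\kappa^{1/3})$ on every smaller ball of radius polynomial in $1/\kappa$;
  - $O(\kappa^{1/4})$ iterations suffice for quadratic costs, but for general costs they require the radius $\exp(-\Omega(\kappa^{1/4}))L/\gamma$.

The lower bound concerns the IPG recursion and is not information-theoretic. A server free to run another algorithm could recover the Hessian from the agents' messages and apply Newton's method.

## 2 Proposed step-sizes for Iteratively Pre-conditioned Gradient-descent (IPG)

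This section recalls the algorithm, defines the schedule, and states the results.

**Initialization:** The server chooses $x(0)\in\mathbb R^d$ and sets $K(0)=0$. Then $x(1)=x(0)$ and $K(1)=\alpha(0)I$. Starting from a non-negative multiple of the identity therefore only shifts time by one.

### 2.1 Steps in each iteration $t$

The server broadcasts $x(t)$ and $K(t)$. Agent $i$ returns $\nabla f^i(x(t))$ and $\nabla^2f^i(x(t))K(t)-I/m$. The server adds the replies and computes
$$x(t+1)=x(t)-K(t)\nabla f(x(t)),\qquad K(t+1)=K(t)-\alpha(t)\big(\nabla^2f(x(t))K(t)-I\big). \tag{2}$$
Only the aggregate cost enters (2). Any convex $f$ can be realized by taking $f^i=f/m$.

A *rule* chooses $\alpha(t)\ge0$ as a deterministic function of
$$\big(x(s),\,f(x(s)),\,\nabla f(x(s)),\,\nabla^2f(x(s))\big)_{s\le t}.$$
It may know all the problem constants, the accuracy and the horizon. A *schedule* is a rule that ignores the observations.

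**The proposed schedule:** Let $B_0=(1)$. Obtain the list $B_{l+1}$ from $B_l$ by replacing each entry $a$ with the ordered pair
$$(a^-,a^+),\qquad a^\pm=2a\pm2\sqrt{a^2-a}.$$
Thus $B_1=(2,2)$, and $B_l$ has $2^l$ entries. Let $\ell$ be the largest integer with $4^\ell\le\kappa$. The numbers $L\alpha(0),L\alpha(1),\ldots$ run through the blocks $B_0,\ldots,B_{\ell-1}$, and this cycle is repeated forever.

### 2.2 Convergence guarantee and lower bound

**Assumption 1.** The cost $f$ is twice continuously differentiable, and $\mu I\preceq\nabla^2f(x)\preceq LI$ on $\mathbb R^d$, where $\mu>0$ and $\kappa=L/\mu\ge4$.

**Assumption 2.** For some $\gamma>0$ and all $x,y$, we have $\|\nabla^2f(x)-\nabla^2f(y)\|\le\gamma\|x-y\|$.

**Notation:**

- The letters $c,C$ denote positive absolute constants that may change from line to line.
- For $0<\epsilon\le1/4$ and $p\ge1$, let $\Lambda=\log(1/\epsilon)$ and
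$$T_0=\kappa^{1/4}\Lambda^{1/2},\qquad \Psi(p)=T_0+\left(\frac{\kappa\Lambda^2}{\Lambda+p}\right)^{1/3}.$$
- For $s\le t$, define the polynomials
$$\Phi_{s,t}(\lambda)=\prod_{s\le u<t}(1-\alpha(u)\lambda),\quad Q_t=\Phi_{0,t},\quad q_t=\frac{1-Q_t}{\lambda},\quad P_{s,t}=\prod_{s\le u<t}Q_u,\quad P_t=P_{0,t}.$$

For a quadratic cost with Hessian $H$, the recursion gives $K(t)=q_t(H)$ and $x(t)-x^*=P_t(H)(x(0)-x^*)$.

The first lemma says that the blocks make progress of order $t^2$ while amplifying perturbations by at most order $t^3$. It is proved in Appendix A.2.

**Lemma 1.** *Let $\ell\ge1$ and $n=2^\ell-1$, and let $\alpha(0),\ldots,\alpha(n-1)$ be the concatenation of $B_0,\ldots,B_{\ell-1}$. The following hold for $\lambda\in[0,1]$ and $t\le n$.*

*(i) The product of $1-a\lambda$ over any initial segment of a block has modulus at most $1$.*

*(ii) If $t\ge2^l-1$, then $|Q_t(\lambda)|\le\big(1+(4^l-1)\lambda/3\big)^{-1}$.*

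*(iii) The sum of $\alpha(s)\max_{[0,1]}|\Phi_{s+1,t}|$ over the times $s<t$ in block $B_l$ is at most $2\cdot8^l$. The sum over all $s<t$ is at most $3t^3$.*

**Theorem 1.** *There are absolute constants $c_0\in(0,1]$ and $c>0$ with the following property. Suppose that Assumptions 1 and 2 hold and $\|x(0)-x^*\|\le c_0\mu/\gamma$. Then (2), with $K(0)=0$ and the proposed schedule, satisfies*
$$\|x(t)-x^*\|\le\exp\left(-c\min\left\{\frac{t^3}{\kappa},\frac{t^2}{\sqrt\kappa}\right\}\right)\|x(0)-x^*\|,\qquad t\ge2.$$
*In particular, the relative error is at most $\epsilon$ after $O((\kappa\Lambda)^{1/3}+T_0)$ iterations.*

The proof is in Appendix A.3. To compare balls of different sizes, put
$$r_p=c_0\kappa^{-p}L/\gamma,\qquad p\ge1,$$
so that $r_1$ is the radius in Theorem 1. Our main result follows.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Fix $\mu,L,\gamma$ with $\kappa\ge4$, and fix $\epsilon\le1/4$ and $p\ge1$. Let $\bar p=p$ if $p\le\kappa^{1/5}$, and $\bar p=p\log\kappa$ otherwise. Consider any rule and any integer $T$ with $2\le T<c\,\Psi(\bar p)$.*

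*Then there are a $C^\infty$ cost satisfying Assumptions 1 and 2, in dimension at most $21T^8$, and a point $x(0)$ with $\|x(0)-x^*\|=r_p$, such that (2) with $K(0)=0$ gives*
$$\|x(t)-x^*\|>\epsilon\,\|x(0)-x^*\|\qquad\text{for all }t\le T.$$

The proof is in Appendix A.4. The hard cost has the same Hessian at every iterate. Small bumps around the iterates move part of the error into fresh eigendirections. A successful rule must then control the tail products $P_{s,t}$ as well as $P_t$. Since IPG reuses each factor $1-\alpha(u)\lambda$ in every later iteration, very long steps can be afforded only near the end.

**The case of a small ball:** The next theorem shows that these final long steps do help. It is proved in Appendix A.5.

**Theorem 3.** *For every $\epsilon\le1/4$ and $p\ge1$, there are a schedule and an integer $T\le C\Psi(p)$, depending only on $\mu,L,\epsilon,p$, with the following property. If Assumptions 1 and 2 hold and $\|x(0)-x^*\|\le r_p$, then (2) with $K(0)=0$ gives $\|x(T)-x^*\|\le\epsilon\|x(0)-x^*\|$.*

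## 3 Comparison of iteration counts

The table lists the least number of iterations in which a rule can guarantee relative error $\epsilon$. The guarantee must hold in all dimensions, for all costs satisfying Assumptions 1 and 2, and for all starting points within $r_p$ of $x^*$.

| Step-sizes | Radius $r_p$ | Iterations |
|---|---|---|
| $\alpha(t)\le2/\lambda_{\max}[\nabla^2f(x(t))]$, covering [1, 3] | any $p$ | $\Omega((\kappa\Lambda)^{1/2})$ |
| best rule | $p=1$ | $\Theta((\kappa\Lambda)^{1/3}+T_0)$ |
| best rule | $1\le p\le\kappa^{1/5}$ | $\Theta(\Psi(p))$ |
| best rule | any $p$ | between $c\Psi(p)/(\log\kappa)^{1/3}$ and $C\Psi(p)$ |
| best rule | $p\ge T_0$ | $\Theta(T_0)$ |

For the first row, take $f(x)=(\mu x_1^2+Lx_2^2)/2$ and start on the first axis. The relative error is then at least $(1-2/\kappa)^{t(t-1)/2}$. The other rows follow from Theorems 1–3 and the identity $T_0^4=\kappa\Lambda^2$.

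A quadratic cost satisfies Assumption 2 for every $\gamma>0$. Theorem 3 with $p=T_0$ therefore solves it from any starting point in $O(T_0)$ iterations. So no quadratic example can prove the $\kappa^{1/3}$ bound. For fixed $\epsilon$, passing from quadratic costs to general costs on the ball of radius $r_1$ raises the optimal count by a factor of order $\kappa^{1/12}$.

## 4 Summary

We have found the optimal local iteration count of the recursion (2) with $K(0)=0$, over deterministic non-negative step-size rules and in unrestricted dimension. On a ball of Newton size it is $\Theta((\kappa\Lambda)^{1/3}+\kappa^{1/4}\Lambda^{1/2})$. A periodic schedule attains it, so adaptivity gains at most a constant factor.

The trade-off with the radius is tight up to constants, except when $\kappa^{1/5}<p<T_0$. There a factor of at most $O((\log\kappa)^{1/3})$ remains. The lower bound does not cover randomized rules, fixed dimension, a pre-conditioner initialized near the inverse Hessian, or other values of $\beta$ and $\delta$.

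## A Supplemental material

### A.1 Preliminaries

Replace $f$ by $x\mapsto\gamma^2L^{-3}f(x^*+Lx/\gamma)$, $K$ by $LK$, and $\alpha$ by $L\alpha$. This preserves (2). From now on,
$$L=\gamma=1,\qquad \mu=1/\kappa,\qquad x^*=0.$$
For a polynomial $g$, write $\|g\|=\max_{[\mu,1]}|g|$.

We use two classical inequalities for a real polynomial $g$ of degree at most $D$ [15].

- *Markov's inequality.* On an interval of length $b$, $\max|g'|\le(2D^2/b)\max|g|$.
- *Chebyshev's growth bound.* For $v\ge0$, $|g(-v)|\le\|g\|\exp\big(2D\sqrt{(v+\mu)/(1-\mu)}\big)$.

Both upper bounds rest on the following comparison with a quadratic cost.

**Lemma 2.** *Let $H=\nabla^2f(0)$ and $\eta_t=\sum_{s<t}\alpha(s)\|\Phi_{s+1,t}\|\,\|x(s)\|$. If $\eta_s\le1/2$ for all $s\le t$, then $x(t+1)=Q_t(H)x(t)+e_t$, where*
$$\|e_t\|\le2\eta_t\max_{s\le t}\|(I-Q_s(H))x(t)\|+\max_{s\le t}\|q_s\|\,\|x(t)\|^2.$$

*Proof.* Let $\Delta_s=\nabla^2f(x(s))-H$, so $\|\Delta_s\|\le\|x(s)\|$. Since $q_{t+1}=(1-\alpha(t)\lambda)q_t+\alpha(t)$, the recursion (2) gives
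$$K(t)-q_t(H)=-\sum_{s<t}\alpha(s)\Phi_{s+1,t}(H)\Delta_sK(s).$$
Apply this identity to a vector $v$ at each time up to $t$. Because $\eta_s\le1/2$, we get
$$\max_{s\le t}\|K(s)v\|\le2\max_{s\le t}\|q_s(H)v\|,\qquad \|(K(t)-q_t(H))v\|\le2\eta_t\max_{s\le t}\|q_s(H)v\|.$$
Finally,
$$e_t=-(K(t)-q_t(H))Hx(t)-K(t)\big(\nabla f(x(t))-Hx(t)\big),$$
where $\|\nabla f(x(t))-Hx(t)\|\le\|x(t)\|^2/2$ and $q_s(H)H=I-Q_s(H)$. ∎

### A.2 Proof of Lemma 1

The map $\phi(\lambda)=4\lambda(1-\lambda)$ sends $[0,1]$ onto itself. For $a\ge1$, we have $a^-+a^+=a^-a^+=4a$ and $1<a^-\le2\le a^+\le4a$. Hence
$$(1-a^-\lambda)(1-a^+\lambda)=1-a\phi(\lambda),\qquad |1-a^-\lambda|\le1.$$

(i) The product over an initial segment of $B_{l+1}$ equals the product over an initial segment of $B_l$, evaluated at $\phi(\lambda)$, times at most one factor $1-a^-\lambda$. The claim follows by induction.

(ii) Let $F_l=Q_{2^l-1}$ and $A_l=(4^l-1)/3$. Then $F_0=1$ and $F_{l+1}(\lambda)=(1-\lambda)F_l(\phi(\lambda))$. By induction,
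$$|F_{l+1}(\lambda)|\le\frac{1-\lambda}{1+4A_l\lambda(1-\lambda)}\le\frac1{1+(1+4A_l)\lambda}=\frac1{1+A_{l+1}\lambda}.$$
By (i), $|Q_t|\le|F_l|$ for $t\ge2^l-1$.

(iii) Let $W_l$ be the largest value of the sum, over all $t$, when the schedule is $B_l$ alone. Then $W_0=1$.

Consider $B_{l+1}$ and an even $t$. The pair arising from an entry $a$ contributes at most $a^-a^++a^+\le8a$ times the maximum modulus of the product over the later pairs. So the sum is at most $8W_l$.

For odd $t$, the last step multiplies the earlier products by a factor of modulus at most $1$, and adds a term $a^-\le2$. Thus $W_{l+1}\le8W_l+2$, and $W_l\le(9\cdot8^l-2)/7\le2\cdot8^l$.

By (i), later blocks do not increase the contribution of $B_l$. That block starts at time $2^l-1$, so the total is at most $2\sum_{2^l\le t}8^l\le3t^3$. ∎

### A.3 Proof of Theorem 1

Let $n=2^\ell-1\le\sqrt\kappa$ be the length of a cycle. In this proof, $c$ and $C$ do not depend on $c_0$, which is chosen small enough at the end.

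**Step 1: A Lyapunov function for the first cycle.** Define
$$w_t(\lambda)=\min\{1,t^2\lambda\},\qquad D_t=1+\frac1{16}\sum_{s<t}w_s,\qquad V_t=\langle x(t),D_t(H)x(t)\rangle.$$
Fix $1\le t\le n$. The largest $l$ with $2^l-1\le t$ satisfies $(4^l-1)/3\ge4^{l-1}\ge t^2/16$. Lemma 1(ii) therefore gives
$$|Q_t|\le\frac1{1+w_t/16}\le1-\frac{w_t}{17},\qquad D_{t+1}|Q_t|\le D_t. \tag{3}$$
Markov's inequality on $[0,1]$ gives
$$|1-Q_s|\le2w_t,\qquad\|q_s\|\le2t^2\qquad(s\le t). \tag{4}$$
Since $(s/t)^2w_t\le w_s\le w_t$ for $s\le t$, we also have $tw_t/48\le D_t\le1+tw_t$ and $D_{t+1}\le2t$.

Write $x=x(t)$, $\xi=\mu t^3$ and $U=\langle x,(D_tw_t)(H)x\rangle$. On $[\mu,1]$ we have $w_t\ge\mu t^2=\xi/t$. Consequently,
$$\|x\|^2\le V_t\le\frac{tU}{\xi},\qquad\|w_t(H)x\|^2\le\frac{48U}{t},\qquad\|D_t(H)x\|^2\le V_t+tU\le tU\,\frac{1+\xi}{\xi}. \tag{5}$$

**Step 2: Decrease during the first cycle.** We prove by induction that
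$$V_s\le\|x(0)\|^2\exp\Big(-\frac\mu{34}\sum_{u<s}u^2\Big),\qquad s\le n. \tag{6}$$
This holds for $s=0,1$. Suppose that it holds for all $s\le t$, where $1\le t\le n$. Then
$$\|x(s)\|\le Cc_0\,\mu\,e^{-c\mu(s+1)^3}\qquad(s\le t).$$
In block $B_l$ we have $s+1\ge2^l$. By Lemma 1(iii),
$$\max_{s\le t}\eta_s\le Cc_0\sum_{2^l\le t}\mu8^le^{-c\mu8^l}\le Cc_0\min\{1,\xi\}. \tag{7}$$
Thus Lemma 2 applies. Together with (4) and (5), it gives
$$\|e_t\|\le4\eta_t\|w_t(H)x\|+2t^2\|x\|^2\le Cc_0\big(\min\{1,\xi\}+\sqrt\xi\,e^{-c\xi}\big)\sqrt{\frac Ut}\le Cc_0\sqrt{\frac{\xi}{1+\xi}\cdot\frac Ut}.$$
Expand $V_{t+1}$ and use (3) and (5). For small $c_0$,
$$V_{t+1}\le V_t-\frac U{17}+2\|D_t(H)x\|\,\|e_t\|+2t\|e_t\|^2\le V_t-\frac U{17}+Cc_0U\le\Big(1-\frac{\mu t^2}{34}\Big)V_t.$$
This proves (6). The bounds above at $t=n$ also give
$$\eta_n\le Cc_0,\qquad(n^3+\kappa)\|x(n)\|\le Cc_0. \tag{8}$$

**Step 3: Later cycles.** Let $\varrho=16/17$. Since $4^{\ell-1}>\kappa/16$, Lemma 1(ii) gives $\|Q_n\|\le\varrho$. For $t\ge n$, put $j=\lfloor t/n\rfloor$. Then $\|Q_t\|\le\varrho^j$. We prove by induction that
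$$\|x(t+1)\|\le\varrho^{j/2}\|x(t)\|. \tag{9}$$
If (9) holds at the earlier times, then $\|x(s)\|\le\varrho^{i(i-1)/4}\|x(n)\|$ for $n\le s\le t$, where $i=\lfloor s/n\rfloor$.

There are at least $j-i-1$ complete cycles between a time in cycle $i$ and time $t$. By Lemma 1 and (8),
$$\eta_t\le\varrho^{j-1}\eta_n+3n^3\|x(n)\|\sum_{i=1}^j\varrho^{j-i-1+i(i-1)/4}\le Cc_0\varrho^j.$$
Also, $\kappa\|x(t)\|\le Cc_0\varrho^{j(j-1)/4}\le Cc_0\varrho^j$.

Since $\|1-Q_s\|\le2$ and $\|q_s\|\le2\kappa$, Lemma 2 gives $\|x(t+1)\|\le(1+Cc_0)\varrho^j\|x(t)\|$. This implies (9) for small $c_0$.

In (9) we have $j\ge t/(2\sqrt\kappa)$. Combining (6) and (9),
$$\|x(t)\|\le\|x(0)\|\exp\Big(-c\sum_{u<t}\min\{u^2/\kappa,\;u/\sqrt\kappa\}\Big).$$
For $t\ge2$, the sum is at least $c\min\{t^3/\kappa,t^2/\sqrt\kappa\}$. ∎

### A.4 Proof of Theorem 2

For $b\in[2\mu,1]$, let $\nu_b$ be the law of $\lambda\in[\mu,b]$ when $1/\lambda$ has the arcsine distribution on $[1/b,1/\mu]$.

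**Lemma 3.** *For $a\ge0$, we have $-\int\log|1-a\lambda|\,d\nu_b\le3\sqrt{\mu/b}\,\min\{1,ab\}$.*

*Proof.* The left side is $Y(0)-Y(a)$, where $Y(a)=\int\log|1/\lambda-a|\,d\nu_b$ is the logarithmic potential of the arcsine distribution. Classically (see [13]), $Y$ is continuous, is constant on $[1/b,1/\mu]$, and increases to the right of that interval. For $a<1/b$,
$$-Y'(a)=\big((1/b-a)(1/\mu-a)\big)^{-1/2}\le\sqrt{2\mu}\,(1/b-a)^{-1/2}.$$
Integrate from $0$ to $\min\{a,1/b\}$, and use $1-\sqrt{1-z}\le z$ on $[0,1]$. ∎

Fix a rule and $T\ge2$, and write $r=r_p$. We construct a cost and an initial point. We then show that if some $t_1\le T$ has $\|x(t_1)\|\le\epsilon r$, then $T\ge c\Psi(\bar p)$.

**Step 1: The oracle.** Let $b_0=(\Lambda+\bar p)/T^3$ if this number lies in $[2\mu,1]$, and $b_0=1$ otherwise. Let $\nu=(\nu_1+\nu_{b_0})/2$.

Gauss quadrature [16] gives $T^2$ nodes in $[\mu,1]$ and positive weights that integrate exactly, against $\nu$, all polynomials of degree below $2T^2$. Let $E'=\mathbb R^{T^2}$, and let $H$ act on $E'$ diagonally by these nodes. Let $v'\in E'$ be the unit vector of square roots of the weights.

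Next put
$$J=20T^7,\qquad h=\frac{1-\mu}J,\qquad\zeta=\frac{h^2}{10},\qquad\omega=\frac{\zeta}{2\sqrt J},\qquad\theta=c_1h\omega^2,$$
where $c_1\le1$ is an absolute constant fixed in Step 3. Note that $T^{-C}\le\theta\le\omega<1$.

Let $\mathcal G=\{\mu+h,\mu+2h,\ldots,1-h\}$. Let $E=E_0\oplus\cdots\oplus E_{T-1}$, where each $E_s$ is a copy of $\mathbb R^{\mathcal G}$. On each copy, $H$ multiplies the coordinate indexed by $\lambda$ by $\lambda$. Let $v_s\in E_s$ be the unit vector with equal positive entries.

We work in $E'\oplus E$, of dimension at most $21T^8$, and start from
$$x(0)=\frac r{\sqrt2}(v'+v_0).$$
Let $y(t)$ be the component of $x(t)$ in $E$. Call a time $t$ *active* if $\alpha(u)>1$ for some $u\le t-2$. Every time after an active time is active.

At time $t<T$, the oracle returns the value $\frac12\langle x(t),Hx(t)\rangle$, the Hessian $H$, and the gradient $Hx(t)+\sigma_tv_t$, where
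$$\sigma_t=\begin{cases}\theta\min\{\|y(t)\|,\|y(t)\|^2\}&\text{if $t$ is active},\\0&\text{otherwise}.\end{cases}$$
These answers determine the step-sizes and $x(0),\ldots,x(T)$. We have $K(t)=q_t(H)$ and
$$y(t)=\frac r{\sqrt2}P_t(H)v_0-\sum_{s<t}\sigma_s(P_{s+1,t}\,q_s)(H)v_s. \tag{10}$$
Since $\sigma_0=0$, the terms are orthogonal. Every polynomial in (10) has degree at most $T^2$.

**Step 2: The iterates are separated.** Call $\lambda\in\mathcal G$ *good* if
$$|1-P_{s,t}(\lambda)|\ge\zeta\max\{1,|P_{s,t}(\lambda)|\}\quad\text{for all $s<t\le T$ with $t$ active}. \tag{11}$$
Fix such a pair $(s,t)$. The polynomial $P_{s,t}$ has only real roots, at most $T-1$ distinct ones, and at least one in $(0,1)$. Hence $(\log|P_{s,t}|)''\le-1$ on each of the at most $T$ root-free subintervals of $[0,1]$.

Where (11) fails, we have $\big|\log|P_{s,t}|\big|\le2\zeta$. Suppose it failed at three grid points of one subinterval. The second divided difference at these points would have modulus at most $4\zeta/h^2=2/5$. But it is at most $-1/2$, a contradiction. There are at most $T^2$ pairs, so at most $2T^3$ grid points are not good.

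Let $g$ have degree at most $T^2$. By Markov's inequality, $|g|\ge\|g\|/2$ on a subinterval of $[\mu,1]$ of length $(1-\mu)/(4T^4)=5T^3h$. This subinterval contains at least $5T^3-1$ grid points, so it contains a good one. If $\Pi$ is the projection onto the good coordinates, then
$$\|\Pi g(H)v_s\|\ge\frac{\|g\|}{2\sqrt J}\ge\frac{\|g(H)v_s\|}{2\sqrt J}. \tag{12}$$
By (10), $\|\Pi y(t)\|\ge\|y(t)\|/(2\sqrt J)$.

Let $s<t\le T$ with $t$ active. In each coordinate of $E$, either $y(s)$ vanishes or $y(t)$ is $P_{s,t}(\lambda)$ times $y(s)$. In a good coordinate, the two entries therefore differ by at least $\zeta$ times the larger modulus. Thus
$$\|y(t)-y(s)\|\ge\omega\max\{\|y(s)\|,\|y(t)\|\}. \tag{13}$$

If $s<T$ is active, then (11) for the pair $(s,s+1)$ gives $|q_s|\ge|1-Q_s|\ge\zeta|Q_s|$ at good points. So (10) and (12) also yield, for $t\le T$,
$$\|y(t)\|\ge\omega r\|P_t\|>0,\qquad\|y(t)\|\ge\omega\sigma_s\|P_{s,t}\|\quad\text{for active }s<t. \tag{14}$$

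**Step 3: The answers come from an admissible cost.** Fix a smooth function $\chi$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$. For each active $s<T$, put $\rho_s=\omega\|y(s)\|/3$ and
$$\psi_s(y)=\sigma_s\langle v_s,y-y(s)\rangle\,\chi\big(\|y-y(s)\|^2/\rho_s^2\big),\qquad y\in E.$$
By (13), these functions have disjoint supports. The support of $\psi_s$ contains neither $0$ nor any $y(t)$ with $t\ne s$. By scaling, in operator norm and with constants independent of the dimension,
$$\|\nabla^2\psi_s\|\le\frac{C\sigma_s}{\rho_s}\le\frac{C\theta}\omega,\qquad\|\nabla^3\psi_s\|\le\frac{C\sigma_s}{\rho_s^2}\le\frac{C\theta}{\omega^2}.$$
Choose $c_1$ so that these bounds are at most $h$ and $1$, respectively. With $y$ the component of $x$ in $E$, set
$$f(x)=\tfrac12\langle x,Hx\rangle+\sum_s\psi_s(y).$$
The spectrum of $H$ on $E$ lies in $[\mu+h,1-h]$. So $f$ satisfies Assumptions 1 and 2, and its minimizer is $0$. Its value, gradient and Hessian at each $x(t)$, $t<T$, are the oracle's answers. The rule therefore produces these same iterates on $f$.

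**Step 4: Success bounds the tail products.** Suppose that $\|x(t_1)\|\le\epsilon r$ for some $t_1\le T$. We choose a time $\tau\le t_1$ and a number $\Lambda'\ge\Lambda$. Write $I_b=-\int\log|P_\tau|\,d\nu_b$.

- Suppose that $\|P_t\|\ge\epsilon$ for all $t\le t_1$. Take $\tau=t_1$ and $\Lambda'=\Lambda$. The component in $E'$ gives $\int P_\tau^2\,d\nu\le2\epsilon^2$. By Jensen's inequality, $I_b\ge\Lambda-\log2\ge\Lambda'/2$ for $b\in\{1,b_0\}$.
- Otherwise, let $\tau$ minimize $\|P_t\|$ over $t\le t_1$, and take $\Lambda'=-\log\|P_\tau\|$. Then $I_b\ge\Lambda'$ for every $b\in[2\mu,1]$.

In both cases, $\|P_t\|\ge e^{-\Lambda'}$ for all $t\le t_1$, and $\|P_{\tau,t_1}\|\ge1$.

Put $a_j=\alpha(\tau-1-j)$ for $1\le j<\tau$. Counting how often each factor occurs gives
$$P_{\tau-i,\tau}(\lambda)=\prod_j(1-a_j\lambda)^{\min\{i,j\}},\qquad0\le i\le\tau. \tag{15}$$
By Lemma 3,
$$I_b\le3\sqrt{\mu/b}\,\sum_jj\min\{1,ba_j\}. \tag{16}$$
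Taking $b=1$, we obtain
$$T^4\ge\kappa\Lambda'^2/9. \tag{17}$$
In particular, $T\ge cT_0$.

Let $k=\Lambda'+\bar p$. The function $z^2/(z+\bar p)$ increases for $z>0$, so it remains to prove
$$T^3k\ge c\,\kappa\Lambda'^2. \tag{18}$$
If $T^2>\kappa$, then (17) gives $T^3\ge\kappa\Lambda'/3$, which implies (18). Assume from now on that $T^2\le\kappa$.

Let $s<\tau$ be active. By (14), $\sigma_s\ge\theta(\omega re^{-\Lambda'})^2$. We also have $\|y(\tau)\|\le1/(\omega\theta)$. This is clear if $\tau=t_1$. If $\tau<t_1$, it follows from
$$1\ge\|y(t_1)\|\ge\omega\sigma_\tau\|P_{\tau,t_1}\|\ge\omega\theta\min\{\|y(\tau)\|,\|y(\tau)\|^2\}.$$
Applying (14) to the pair $(s,\tau)$ now gives $\|P_{s,\tau}\|\le(\omega^2\theta r)^{-2}e^{2\Lambda'}$. Hence there is a positive integer $M\le C(\Lambda'+p\log\kappa)$ such that
$$\|P_{s,\tau}\|\le e^M\qquad\text{for every active }s<\tau. \tag{19}$$

**Step 5: Few steps can be long.** Let $s$ be the first active time in $[\tau-M,\tau-1]$, or let $s=\tau$ if there is none. Put $i=\tau-s\le M$.

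If $i\ge1$, apply Chebyshev's growth bound at $-T^{-2}$ to $P_{s,\tau}$, whose degree is at most $iT$. By (15), (19) and $\mu\le T^{-2}$,
$$\sum_j\min\{i,j\}\log(1+a_j/T^2)\le M+4i\le5M. \tag{20}$$

We split the sum in (16) into two parts. First take $j\ge i+2$. If $i=M$, then (20) gives $\sum_{j\ge i+2}a_j\le e^5T^2$. If $i<M$, then $s-1$ is not active. In that case $a_j\le1$ for $j\ge i+2$, and the same bound holds.

Next take $j\le i+1$. If $i=0$, these terms contribute at most $1$. If $i\ge1$, use (20), the inequality $j\le2\min\{i,j\}$, and the concavity bound
$$\min\{1,ba\}\le\frac{\log(1+a/T^2)}{\log(1+1/(bT^2))}.$$
Altogether,
$$\sum_jj\min\{1,ba_j\}\le1+e^5T^3b+\frac{10M}{\log(1+1/(bT^2))}. \tag{21}$$

**Step 6: Conclusion.** If $k\ge T$, then (18) follows from (17). If $k/T^3<2\mu$, then $T^3k>\kappa k^2/2$, which also gives (18).

In the remaining case take $b=k/T^3\in[2\mu,1]$. In the first case of Step 4 this number equals $b_0$. So $I_b\ge\Lambda'/2$ in both cases.

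We claim that $M/\log(1+T/k)\le Ck$.

- If $p>\kappa^{1/5}$, then $k=\Lambda'+p\log\kappa$. So $M\le Ck$, and $T/k>1$.
- If $p\le\kappa^{1/5}$ and $k\ge\kappa^{2/9}$, then $p\log\kappa\le Ck$, and again $M\le Ck$.
- If $p\le\kappa^{1/5}$ and $k<\kappa^{2/9}$, then (17) gives $T/k\ge\max\{1,c\kappa^{1/36}\}$. So $\log(1+T/k)\ge c\log\kappa$, while $M\le Ck\log\kappa$.

The right side of (21) is therefore at most $Ck$. By (16), $\Lambda'\le C\sqrt{\mu T^3k}$, which is (18). ∎

### A.5 Proof of Theorem 3

The last $N$ effective step-sizes enter $P_T$ with the multiplicities $N,\ldots,1$. We first construct a polynomial with these multiplicities and controlled growth.

**Lemma 4.** *There is an absolute constant $C_1\ge1$ such that, for all $N\ge1$ and $y\ge0$, the polynomial $g_N(y)=\prod_{j=1}^N\big(1-y/(j+1)^4\big)^j$ satisfies*
$$|g_N(y)|\le C_1(1+10y/N^4)^{N^2}.$$

*Proof.* We first show that the infinite product $g_\infty$ is bounded on $[0,\infty)$. Barnes' function $G$ [16] satisfies $G(z+1)=\Gamma(z)G(z)$ and
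$$G(1+z)=(2\pi)^{z/2}e^{-(z+(1+\gamma_E)z^2)/2}\prod_{j\ge1}(1+z/j)^je^{z^2/(2j)-z},$$
where $\gamma_E$ is Euler's constant. For $\operatorname{Re}z\ge0$ and $|z|\ge1$,
$$\log G(1+z)=\tfrac12z^2\log z-\tfrac34z^2+\tfrac z2\log2\pi-\tfrac1{12}\log z+O(1).$$
Multiply the product formula at $z=\pm v,\pm\mathrm iv$, and divide by Euler's products for $\sin$ and $\sinh$. For non-integer $v\ge1$, this gives
$$g_\infty(v^4)=\frac{(\pi v)^2\,G(1+v)^2\,|G(1+\mathrm iv)|^2}{\sin(\pi v)\sinh(\pi v)}\,R(v),\qquad R(v)=\frac{G(1-v)}{G(1+v)}.$$
The expansion gives $G(1+v)^2|G(1+\mathrm iv)|^2\le C(2\pi)^v$.

The reflection formula for $\Gamma$ gives $R(v+1)=-R(v)\sin(\pi v)/\pi$. Since $R$ is bounded on $[0,1]$, we get $|R(v)|\le C|\sin\pi v|\,\pi^{-v}$ for $v\ge1$. Therefore $|g_\infty(v^4)|\le Cv^22^v/\sinh(\pi v)$. By continuity, $|g_\infty|\le C_1$ on $[0,\infty)$.

If $y\le N^4/2$, the factors with $j>N$ have product at least $\exp(-2y\sum_{j>N}j^{-3})\ge e^{-y/N^2}$. Hence
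$$|g_N(y)|\le C_1e^{y/N^2}\le C_1(1+2y/N^4)^{N^2}.$$
If $y\ge N^4/2$, then $|1-y/(j+1)^4|\le(2y/N^4)(N/j)^4$ for $j\le N$. Using $j\log(N/j)\le N/e$, we get
$$|g_N(y)|\le(2y/N^4)^{N^2}e^{4N^2/e}\le(10y/N^4)^{N^2}.\qquad∎$$

**Step 1: The schedule.** Let $k=\min\{p,T_0\}$, and let $C_2$ be a large absolute constant. If $k\le C_2\Lambda$, then $(\kappa\Lambda)^{1/3}=O(\Psi(p))$, and Theorem 1 suffices. Assume that $k>C_2\Lambda$. The constants $C$ below do not depend on $C_2$.

Let $N=\lfloor\sqrt{k/60}\rfloor$. Let $N_0$ be the least positive integer with $C_12^{-N_0^2/2}\le\epsilon/2$, and put $y_0=(N_0+1)^4\le C\Lambda^2$. For large $C_2$, we have $N\ge N_0$.

Let $n=2^l-1$ be the least number of this form with
$$n\ge N^2,\qquad n^3\ge30\kappa y_0/N^2. \tag{22}$$
The schedule consists of $B_0,\ldots,B_{l-1}$, then $n$ zeros, and then $a_N,\ldots,a_1$, where
$$a_j=\frac{\kappa y_0}{y_0+(j+1)^4}\in(0,\kappa).$$
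These step-sizes determine $x(T)$ for $T=2n+N+1$, and
$$T\le C\big(k+(\kappa\Lambda^2/k)^{1/3}\big)\le C\Psi(p).$$
The inequality $\Lambda\le T_0$ means $\Lambda\le\sqrt\kappa$. Hence $\Psi(p)\le2\sqrt\kappa$ and $\sqrt\kappa\ge T_0>C_2$. For large $C_2$, it follows that $T\le\kappa$.

**Step 2: The quadratic part.** The final $N$ step-sizes contribute to $P_T$ the factor
$$S(\lambda)=\prod_{j=1}^N(1-a_j\lambda)^j=\frac{g_N(y_0(\kappa\lambda-1))}{g_N(-y_0)}.$$
The denominator is at least $\prod_{j\le N_0}2^j\ge2^{N_0^2/2}$. For $\lambda\in[\mu,1]$, Lemma 4, (22) and Bernoulli's inequality give
$$|S(\lambda)|\le\frac\epsilon2\Big(1+\frac{n^3\lambda}{3N^2}\Big)^{N^2}\le\frac\epsilon2\Big(1+\frac{n^2\lambda}3\Big)^n.$$
By Lemma 1, $|P_T|\le|Q_n|^n|S|$ and $|Q_n|\le(1+n^2\lambda/3)^{-1}$. Thus $\|P_T\|\le\epsilon/2$.

**Step 3: The non-linear part.** Let $X=\kappa^{5N^2}$ and $r=\|x(0)\|\le\kappa^{-p}$. Since $N^2\le p/60$ and $p>C_2\Lambda$,
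$$X^6r\le\kappa^{-p/2}\le2^{-p}\le\epsilon/2.$$
Each factor $1-a_j\lambda$ has modulus at most $\kappa$ on $[0,1]$. By Lemma 1, $\|P_{s,t}\|\le\kappa^{N^2}\le X$ for $s\le t\le T$. For $t<T$, we also have
$$\|1-Q_t\|\le\|q_t\|\le2\kappa^{N+1}\le X,\qquad\sum_{s<t}\alpha(s)\|\Phi_{s+1,t}\|\le(3n^3+N)\kappa^N\le X.$$

We prove by induction that $\|x(t)-P_t(H)x(0)\|\le X^6r^2$ for $t\le T$. This is trivial at $t=0$. Suppose that it holds up to time $t<T$. For $s\le t$, we then have $\|x(s)\|\le2Xr$ and $\eta_s\le2X^2r\le1/2$. Lemma 2 gives $\|e_s\|\le12X^4r^2$. Therefore
$$\|x(t+1)-P_{t+1}(H)x(0)\|=\Big\|\sum_{s\le t}P_{s+1,t+1}(H)e_s\Big\|\le12TX^5r^2\le X^6r^2.$$
At time $T$, we obtain $\|x(T)\|\le(\|P_T\|+X^6r)\,r\le\epsilon r$. ∎
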